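# The Price of the Original Variable Space in Hybrid System Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strong a convex formulation of the $n$-period hybrid control problem can be when it has few or no auxiliary variables and is fixed before the linear cost terms are known. For one time-invariant deadbeat plant with a single on/off control, and for sizes $n^2\le N\le e^{cn}$, we find the best relaxation gap per period up to constant factors. With linear cuts in the original variables it is $\Theta(\log\log N/\log N)$, and no stable plant with inactive state bounds has a worse rate. With semidefinite cuts and up to $cn/\log N$ auxiliary variables it is $\Theta(1/\log N)$. With a larger constant times $n/\log N$ auxiliary variables it is zero. In the first two regimes, branching on the indicators needs $2^{\Omega(n/\log N)}$ nodes for some reference trajectory. The $\Omega(1/\log N)$ gap also occurs for an unstable plant with a scalar state.

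**Index Terms:** Hybrid system control, relaxation gap, auxiliary variables, conic cuts, branch-and-bound.

## I. Introduction

A hybrid model predictive controller solves a mixed-integer quadratic program at every sampling instant. The plant stays the same between solves while the reference changes, so it pays to prepare a strong convex formulation in advance. Lee, Im and Atamtürk [1] build such formulations from single-period cuts in the original variables. Their experiments compare these cuts with an extended formulation [2], and neither approach wins throughout. We ask how much can be gained by any choice of cuts in the original space, and how many auxiliary variables it takes to do better.

We use the time-invariant form of the hybrid control problem (HCP) of [1]. Given $x_1$, let $X_n$ be the set of $(x,y,z,w)$ satisfying, for $t\in[n]$,

$$
\begin{aligned}
&x_{t+1}^\top Qx_{t+1}+y_t^\top Ry_t+z_t^\top Sz_t\le w_t,\\
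&x_{t+1}=Ax_t+By_t+Cz_t,\qquad \ell\le x_{t+1}\le u,\\
&Gz_t\le y_t\le Hz_t,\qquad \mathbf 1^\top z_t\le1,\qquad z_t\in\{0,1\}^{d_z}.
\end{aligned}\tag{1}
$$

Here $x_t\in\mathbb R^{d_x}$ is the state, $y_t\in\mathbb R^{d_y}$ the control, and $Q,R,S\succeq0$. As in [1], the epigraph variables $w_t$ count as original variables. A plant is *stable* if $A$ has spectral radius below one and every input sequence allowed by the last line of (1) respects the state bounds.

With $\chi_t=(x_{t+1},y_t,z_t)$, an objective is *admissible* if it has the form

$$
J=\sum_{t=1}^n\big(w_t+c_t^\top\chi_t\big),\qquad \|c_t\|_\infty\le4 .\tag{2}
$$

The linear terms model bounded references and setup costs.

A *formulation* $\mathcal F$ is a convex set in the original variables and $m$ auxiliary variables whose projection contains $X_n$. Its *size* $N$ is the total weight of its constraints:

- A linear matrix inequality (LMI) of order $r$ has weight $r$. This covers linear inequalities, which have weight one, and conic quadratic inequalities.
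- An arbitrary convex constraint on $r$ affine forms has weight $5^r$.

For a fixed plant, the exact single-period hulls thus have total size $O(n)$, and they imply every valid single-period cut. The *gap* of a formulation is its worst error per period:

$$
\operatorname{gap}(\mathcal F)=\frac1n\sup_{J\text{ admissible}}\Big(\min_{X_n}J-\inf_{\mathcal F}J\Big).
$$

The formulation must be chosen before $J$, since otherwise the single cut $J\ge\min_{X_n}J$ closes the gap.

*Contributions.* We give one stable plant for which the best gap at size $N$ is as in Table I. The first rate is also an upper bound for every fixed stable plant, so it is the exact worst-case rate for that class.

**Table I.** Best gap for plant (3), for large $n$ and $n^2\le N\le e^{cn}$. Here $c,c'>0$ are absolute constants.

| Constraints | Auxiliary variables allowed | Best gap |
|---|---|---|
| Linear | none | $\Theta(\log\log N/\log N)$ |
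| Any of the above | any budget up to $cn/\log N$ | $\Theta(1/\log N)$ |
| LMIs | $c'n/\log N$ | $0$ |

For this plant, every polynomial-size formulation in the original space needs $2^{\Omega(n/\log n)}$ branch-and-bound (B&B) nodes on some admissible objective, when branching is on the indicators. An extended formulation of size $O(n)$ has zero gap at the root.

Section II discusses earlier work. Section III treats successively larger classes of formulations and ends with the matching constructions. Section IV carries the conic lower bound to a scalar state, and Section V concludes. Two proofs are in the Appendix. Logarithms are natural unless a base is shown.

## II. Literature review

Beyond the single-period hulls of [1], strong multi-period formulations have mostly been found in extended spaces. Examples are the shortest-path formulation of [2] and the conic hull for factorizable cost matrices in [3]. The decision diagrams of [4] give approximate formulations of linear size for structured quadratics. Approximate extended formulations for lot-sizing are studied in [5]. These constructions do not say what is possible without lifting.

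Lower bounds for linear approximations in the original space are known for knapsack polytopes [6] and for sparse inequalities [7]. An exponential B&B bound for the standard lot-sizing formulation is proved in [8]. It allows general split disjunctions but concerns one formulation. Our bound allows only variable branching but concerns all formulations of a given size with few auxiliary variables.

The closest result is due to Conforti, Di Summa and Faenza [9]. They show that a polynomial-size linear formulation approximating the $d$-dimensional cross-polytope needs $\Omega(d/\log d)$ auxiliary variables. We also use cross-polytopes as the obstruction. Their proof bounds the number of facets of a projection by $(N+1)^{m+1}$. That count does not apply to LMIs. Even for linear formulations it would give only $m=\Omega(1)$ here, because our obstruction is a product of small cross-polytopes with $N^{O(1)}$ facets in total. Proposition 6 shows that the number of auxiliary variables must instead grow with the number of factors.

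For one factor and no auxiliary variables, that proposition reduces to a classical idea. Matrix norms have small type-2 constants [10], [11], and so they approximate the $\ell_1$ norm poorly. Summing random vertices follows Maurey's empirical method. Our upper bounds use the perspective reformulation [12] and standard threshold rounding. To our knowledge, the rates in Table I and the product bound of Proposition 6 are new.

## III. Limits of strong formulations of HCP

### A. A deadbeat plant

Let $d_x=4$, $d_y=d_z=1$, $x_1=0$, $Q=I$, $R=S=0$, and

$$
x_{t+1}=\big(z_t-x_{t,2}-x_{t,3},\ z_t,\ x_{t,2},\ y_t\big),\qquad 0\le y_t\le z_t.\tag{3}
$$

Then $A^3=0$. With $z_0=z_{-1}=0$,

$$
x_{t+1}=(z_t-z_{t-1}-z_{t-2},\ z_t,\ z_{t-1},\ y_t).
$$

We take the state bounds to be $[-3,3]^4$, so the plant is stable.

For binary $z$, let $\phi_t^+(z)$ and $\phi_t^-(z)$ indicate that $(z_{t-2},z_{t-1},z_t)$ equals $001$ and $110$, respectively. Put $\phi_t=\phi_t^++\phi_t^-$. The number $e=z_t-z_{t-1}-z_{t-2}$ equals $1$ on $001$, equals $-2$ on $110$, and lies in $\{-1,0\}$ otherwise. Hence $e^2+e=2\phi_t$, and

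$$
\|x_{t+1}\|^2=2\phi_t+y_t^2+2z_{t-1}+z_{t-2}.
$$

Eliminating $x$ and setting $s_t=w_t-2z_{t-1}-z_{t-2}$ gives

$$
X_n=\big\{(y,z,s):\ z\in\{0,1\}^n,\ 0\le y\le z,\ s_t\ge2\phi_t(z)+y_t^2\ \ \forall t\big\}.
$$

This substitution increases neither the size nor the gap of a formulation, so we prove the lower bounds in these variables. The objective $\sum_ts_t+p^\top z+q^\top y$ is admissible whenever $p\in[-1,2]^n$ and $q\in[-2,2]^n$. Since $y_t$ and $z_t$ are state coordinates, it is, up to a constant, the cost of tracking a bounded reference.

**Proposition 1.** For binary $z$ and $1\le a\le b\le n$,

$$
2\sum_{t=a}^b\phi_t=\sum_{t=a}^b|z_t-z_{t-2}|+|z_b-z_{b-1}|-|z_{a-1}-z_{a-2}|.\tag{4}
$$

*Proof.* Let $h_t=|z_t-z_{t-1}|$. Then $\phi_t=h_t(1-h_{t-1})$ and $|z_t-z_{t-2}|=h_t+h_{t-1}-2h_th_{t-1}$. Thus $2\phi_t=|z_t-z_{t-2}|+h_t-h_{t-1}$, and the sum telescopes. ∎

So every change $z_t\ne z_{t-2}$ is paid for, but the payment can occur arbitrarily far from the change. We now exploit this delay.

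Fix an integer $k$ with $1\le k\le n/5$. Split the horizon into $M=\lfloor n/5k\rfloor\ge n/10k$ *blocks* of $5k$ periods and a possibly empty tail. Call the periods $5i-2$, $i\in[Mk]$, *marked*, so that each block has $k$ marked periods. For $\sigma\in\{\pm1\}^{Mk}$, define the admissible objective

$$
J_\sigma=\sum_{t=1}^ns_t-\sum_{i=1}^{Mk}\sigma_i\,(z_{5i-2}-z_{5i-4}).\tag{5}
$$

By (4) with $a=1$ and $b=n$, we have $J_\sigma\ge0$ on $X_n$. The zero trajectory shows that its minimum is $0$.

Let $\alpha$ be an assignment of binary values to $j$ of the indicators, possibly $\alpha=\emptyset$. A block is *free* if $\alpha$ fixes none of its indicators. We use the following notation.

- The vector $z^\alpha$ equals $1/2$ on free blocks, agrees with $\alpha$ on fixed periods, and is $0$ elsewhere.
- The set $T_\alpha$ contains the first two periods of each block and of the tail, and every $t$ for which $t$ or $t-1$ is fixed.
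- The vector $s^\alpha$ equals $2$ on $T_\alpha$ and $0$ elsewhere. Thus $\sum_ts_t^\alpha\le4(M+1+j)$.
- The set $\mathcal V_\alpha\subset\mathbb R^{Mk}$ consists of the vectors with exactly one nonzero entry, equal to $\pm1$, in each free block, and none elsewhere. Its convex hull is a product of cross-polytopes.
- For $v\in\mathbb R^{Mk}$, we write $\hat v=\sum_iv_ie_{5i-2}\in\mathbb R^n$.

**Proposition 2.** For every $v\in\mathcal V_\alpha$ there is a random binary vector $Z$ such that:

1. $\mathbb EZ=z^\alpha+\hat v/2$;
2. $\phi_t(Z)=0$ for all $t\notin T_\alpha$;
3. $\mathbb E\phi^+(Z)$ and $\mathbb E\phi^-(Z)$ do not depend on $v$.

In particular, $(0,\ z^\alpha+\hat v/2,\ s^\alpha)\in\operatorname{conv}X_n$.

*Proof.* Number the periods of a free block $1,\dots,5k$. Let $t$ be the marked period selected by $v$, so $3\le t\le5k-2$. Define the word $b^\tau$ by $b_i^\tau=\min(i,\tau)\bmod2$. The words $b^{t-1}$ and $b^{t+1}$ differ only at position $t$. Hence the two pairs

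$$
\{b^{t-1},\ \mathbf 1-b^{t+1}\},\qquad\{\mathbf 1-b^{t-1},\ b^{t+1}\}
$$

have averages $\frac12\mathbf 1\pm\frac12e_t$, one for each sign. Draw a uniform word from the pair with the required sign, independently in each free block. Elsewhere put $Z_t=z_t^\alpha$. This gives claim 1.

Each of these words alternates and then stays constant, so it contains neither $001$ nor $110$. Outside the free blocks, $t\notin T_\alpha$ implies $Z_t=Z_{t-1}=0$. This gives claim 2.

Whatever $v$ is, the first two symbols of a free block are uniform on $\{01,10\}$, and the last two are uniform on $\{00,11\}$. By independence, the law of any three consecutive symbols that cross a block boundary does not depend on $v$. This gives claim 3.

Finally, $(0,Z,s^\alpha)\in X_n$ by claim 2, and we take expectations. ∎

### B. Cuts on few periods

The variables of period $t$ are $x_t,x_{t+1},y_t,z_t,w_t$. The most direct extension of [1] convexifies several periods at once. The next bound uses one fixed objective, so it also covers cuts generated after the objective is known.

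**Proposition 3.** Let $g\ge1$ be an integer and $n\ge90g$. For plant (3), all valid convex constraints in the original variables that involve at most $g$ periods each, consecutive or not, together leave a gap of at least $1/(180g)$.

*Proof.* Take $k=18g$ and any $\eta\in[0,1]^n$. Let $P_\eta(z)$ be the point $(y,z,s)$ with $y_t=\eta_tz_t$ and $s_t=s_t^\emptyset+\eta_t^2z_t$. Set

$$
z^*=z^\emptyset+\frac1{2g}\sum_{t\text{ marked}}e_t,\qquad
J^\eta=J_{\mathbf 1}+\sum_t(\eta_t^2z_t-2\eta_ty_t).
$$

The objective $J^\eta$ is admissible. On $X_n$ we have

$$
s_t+\eta_t^2z_t-2\eta_ty_t\ge2\phi_t+(y_t-\eta_tz_t)^2,
$$

so (4) gives $\min_{X_n}J^\eta=0$. On the other hand,

$$
J^\eta(P_\eta(z^*))\le4(M+1)-\frac{Mk}{2g}\le-M\le-\frac n{180g}.\tag{6}
$$

It remains to show that $P_\eta(z^*)$ satisfies every valid convex constraint on at most $g$ periods. The variables of period $t$ depend only on $(y,z,s)$ in periods $t-3,\dots,t$, of which at most one is marked. The constraint therefore depends on a set $U$ of at most $g$ marked periods. It cannot distinguish $P_\eta(z^*)$ from $P_\eta(z')$, where

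$$
z'=z^\emptyset+\frac1{2g}\sum_{t\in U}e_t.
$$

Now $z'=z^\emptyset+\hat v/2$ for some $v\in\operatorname{conv}\mathcal V_\emptyset$. By Proposition 2, $z'$ is the mean of a random binary $Z$ with $P_\eta(Z)\in X_n$. Since $P_\eta$ is affine, $P_\eta(z')\in\operatorname{conv}X_n$. ∎

### C. Linear cuts

We next allow linear cuts of arbitrary support. This class contains the feasibility and gradient cuts of [1].

**Proposition 4.** Let $n$ be sufficiently large and $n\le N\le2^n$. For plant (3), any $N$ valid linear inequalities in the original variables leave a gap of $\Omega(\log\log N/\log N)$. This remains true after adding all valid convex constraints on at most $\log N/\log\log N$ periods.

*Proof.* Let $g=\lceil16\log N/\log\log N\rceil$ and $k=18g$. For large $n$ we have $90g\le n$. Draw $\eta$ uniformly from $[0,1]^n$. By the proof of Proposition 3, it suffices to show that $P_\eta(z^*)$ satisfies all $N$ inequalities with positive probability.

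Fix a valid inequality $\theta^\top s+\lambda^\top y+\mu^\top z\ge\mu_0$. Since $s$ is unbounded above in $X_n$, we have $\theta\ge0$. Let $\bar y_t$ minimize $\theta_ty^2+\lambda_ty$ over $[0,1]$, and put $\bar\mu_t=\mu_t+\theta_t\bar y_t^2+\lambda_t\bar y_t$. Validity at $y_t=\bar y_tz_t$ gives

$$
2\theta^\top\phi(z)+\bar\mu^\top z\ge\mu_0\qquad\text{for all binary }z.\tag{7}
$$

Optimality of $\bar y_t$ gives

$$
\theta_t\eta_t^2+\lambda_t\eta_t+\mu_t\ge\bar\mu_t+\theta_t(\eta_t-\bar y_t)^2.\tag{8}
$$

Let $a_t=(-\bar\mu_t)_+/2$. For the set $I$ of marked periods of a block, define

$$
h_I=\max\Big\{\max_{t\in I}a_t,\ \sum_{t\in I}(a_t-\theta_t)_+\Big\}.
$$

Choose a random word in each block as follows, and use zeros in the tail.

- If $h_I=a_t>0$ for some $t\in I$, use the pair from Proposition 2 with mean $\frac12\mathbf 1+\frac12e_t$.
- Otherwise use, with equal probability, the all-ones word or the indicator of $\{t\in I:a_t>\theta_t\}$. Outside $T_\emptyset$, this makes $2\mathbb E\phi_t$ equal to $1$ on that set and $0$ on the rest of the block.

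Taking expectations in (7) yields

$$
\theta^\top s^\emptyset+\bar\mu^\top z^\emptyset-\mu_0\ge\sum_Ih_I.\tag{9}
$$

By (8) and (9), the slack of the inequality at $P_\eta(z^*)$ is at least

$$
\sum_I\Big[h_I+\sum_{t\in I}\Big(\frac{\theta_t}2(\eta_t-\bar y_t)^2-\frac{a_t}g\Big)\Big].
$$

Call $t\in I$ *close* if $(\eta_t-\bar y_t)^2<2/g$. Each close period contributes at least $-h_I/g$ to the inner sum. The other periods together contribute at least $-\sum_{t\in I}(a_t-\theta_t)_+/g\ge-h_I/g$. The bracket is therefore nonnegative if $I$ has fewer than $g$ close periods.

Periods are close independently, each with probability at most $\sqrt{8/g}$. For large $g$, the probability that $I$ has at least $g$ close periods is at most

$$
\binom{18g}{g}(8/g)^{g/2}\le\big(18e\sqrt{8/g}\big)^g\le g^{-g/4}<N^{-2}.
$$

There are at most $NM\le N^2$ pairs of an inequality and a block, so a union bound completes the proof. ∎

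No stable plant has a worse rate.

**Proposition 5.** Fix a stable plant of any dimensions. For large $n$ and $n^2\le N\le2^n$, it has a linear formulation in the original variables of size at most $N$ and gap $O(\log\log N/\log N)$. The constants depend only on the plant.

The proof is in Appendix A.

### D. Conic cuts and auxiliary variables

The main lower bound rests on a statement about products of cross-polytopes. Let $\mathcal V=\{\pm e_1,\dots,\pm e_k\}^M\subset\mathbb R^{Mk}$. For every sign vector $\sigma$, the maximum of $\sigma^\top v$ over $\mathcal V$ is $M$.

**Proposition 6.** Let $\mathcal S\subseteq\mathbb R^{Mk}\times\mathbb R^m$ be defined by constraints of total weight at most $N$, and let its projection onto $\mathbb R^{Mk}$ contain $\mathcal V$. Suppose $m\le M/400$. Then, for all but a fraction $16e^{-Mk/500}$ of the vectors $\sigma\in\{\pm1\}^{Mk}$, the projection contains a point $v$ with

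$$
\sigma^\top v\ge\frac M{46}\sqrt{\frac k{\log 2N}}.
$$

The proof is in Appendix B. The auxiliary variables may be shared among the factors in any way.

**Proposition 7.** There is an absolute constant $\delta>0$ with the following property. Let $\mathcal F$ be a formulation for plant (3) of size $N$ with $m$ auxiliary variables, and suppose

$$
(m+1)\log2N\le\delta n.\tag{10}
$$

Put $D=\delta n/\log2N$. Then some admissible objective has optimal value $0$, but its infimum over $\mathcal F$ is at most $-D$ even after any set of at most $D$ indicators is fixed to any binary values. In particular,

$$
\operatorname{gap}(\mathcal F)\ge\frac{\delta}{\log2N}.
$$

*Proof.* Let $\kappa=4\cdot10^6$, $\delta=1/(8000\kappa)$, and $k=\lceil\kappa\log2N\rceil\le2\kappa\log2N$. Then (10) gives $M\ge800(m+1)$. Also $M\ge n/10k\ge2D$. Draw $\sigma$ uniformly and consider $J_\sigma$ from (5).

Fix an assignment $\alpha$ of $j\le M/2$ indicators. At least $M/2\ge400m$ blocks are free. Let $v$ range over the vectors supported on the free blocks, write $\xi$ for the auxiliary variables, and define

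$$
\mathcal S_\alpha=\big\{(v,\xi):\ (0,\ z^\alpha+\hat v/2,\ s^\alpha,\ \xi)\in\mathcal F\big\}.
$$

Affine substitution does not increase weights, so $\mathcal S_\alpha$ has size at most $N$. Its projection contains $\mathcal V_\alpha$ by Proposition 2. By Proposition 6, except with probability $16e^{-Mk/1000}$, the projection contains a point $v$ with $\sigma^\top v\ge M\sqrt\kappa/92$.

The corresponding point of $\mathcal F$ respects $\alpha$. Each fixed indicator appears in at most one difference in (5). Hence the value of this point is at most

$$
4(M+1+j)+j-\tfrac12\sigma^\top v\le7M-\frac{2000}{184}M\le-M\le-D.
$$

An assignment is a subset of the $2n$ pairs of an index and a value. The number of assignments with $j\le M/2$ is therefore at most $(4en/M)^{M/2}\le(40ek)^{M/2}$. Since $k\ge2\cdot10^6$,

$$
16\,(40ek)^{M/2}e^{-Mk/1000}\le e^{-Mk/2000}<1.
$$

So one choice of $\sigma$ works for all these assignments at once. ∎

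The proof shows that a random $\sigma$ works with probability $1-e^{-\Omega(n)}$.

**Corollary 8.** Under the assumptions of Proposition 7, there is an admissible objective for which every B&B tree that branches on the indicators $z_t$ and computes its bounds from $\mathcal F$ has at least $2^{\delta n/\log2N}$ leaves.

*Proof.* Every node at depth at most $D$ is feasible and has a bound strictly below the optimum. None of them can be a leaf. ∎

### E. Matching formulations

Both the gap and the number of auxiliary variables in Proposition 7 have the best possible order.

**Proposition 9.** For every integer $1\le k\le n$, plant (3) has two LMI formulations of size at most $10n2^k$:

1. one with no auxiliary variables and gap at most $3/k$;
2. one with $\lceil n/k\rceil$ auxiliary variables and gap $0$.

*Proof.* Both formulations contain the dynamics and $0\le y\le z\le\mathbf 1$, which have total weight $11n$. Partition $[n]$ into $\lceil n/k\rceil$ intervals $I$ of length at most $k$. With $0/0=0$, the constraint $\sum_{t\in I}y_t^2/z_t\le\tau$ is the LMI

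$$
\begin{pmatrix}\operatorname{diag}(z_I)&y_I\\y_I^\top&\tau\end{pmatrix}\succeq0
$$

of order $|I|+1$. The first formulation imposes, for all $I$ and all $\epsilon\in\{\pm1\}^I$,

$$
\sum_{t\in I}\Big(s_t-\frac{y_t^2}{z_t}\Big)\ge\sum_{t\in I}\epsilon_t(z_t-z_{t-2})-1.
$$

The second imposes, for all $I$, all $\epsilon$, and both signs,

$$
\xi_I\ge\sum_{t\in I}\epsilon_t(z_t-z_{t-2}),\qquad
\sum_{t=1}^n\Big(s_t-\frac{y_t^2}{z_t}\Big)\ge\sum_I\xi_I\pm(z_n-z_{n-1}).
$$

Both are valid by (4). Their sizes are at most $11n+4n2^k\le10n2^k$.

Write an admissible objective as $J=\sum_ts_t+p^\top z+q^\top y$. Let $\pi_t=\min_{0\le\eta\le1}(\eta^2+q_t\eta)$ and

$$
\Psi(z)=\sum_t|z_t-z_{t-2}|+|z_n-z_{n-1}|+(p+\pi)^\top z.
$$

For binary $z$, identity (4) shows that $\Psi(z)$ is the minimum of $J$ over the points of $X_n$ with those indicators. Rounding all entries of a fractional $z$ at one uniform threshold preserves $\Psi$ in expectation. Hence $\Psi\ge\min_{X_n}J$ on $[0,1]^n$.

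Since $y_t^2/z_t+q_ty_t\ge\pi_tz_t$, the second formulation implies $J\ge\Psi(z)$. The first implies $J\ge\Psi(z)-\lceil n/k\rceil-1\ge\Psi(z)-3n/k$. ∎

**Corollary 10.** The rates in Table I hold.

*Proof.* The first row follows from Propositions 4 and 5. With $c=\delta/4$, the conditions $m\le cn/\log N$ and $N\le e^{cn}$ imply (10), which gives the lower bound in the second row. For the remaining upper bounds, apply Proposition 9 with $k=\lfloor\log_2(N/10n)\rfloor=\Theta(\log N)$. ∎

Taking $k=1$ in Proposition 9 gives the zero-gap formulation of size $O(n)$ mentioned in the introduction.

## IV. Application: a scalar plant with a four-level actuator

The conic lower bound does not need a multi-dimensional state. Let $a=(1+\sqrt5)/2$, and consider

$$
x_{t+1}=ax_t+y_t,\quad x_1=0,\quad0\le x_{t+1}\le a,\quad y_t\in\{-2,-1,0,1\},\quad w_t\ge y_t^2.\tag{11}
$$

This is (1) with $d_x=d_y=1$, $d_z=3$, $G=H=(1,-1,-2)$, $R=1$, and zero $Q$, $S$ and $C$.

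**Corollary 11.** Every formulation for plant (11) that satisfies (10) has gap at least $\delta/\log2N$.

*Proof.* Put $\zeta_0=\zeta_{-1}=0$ and define the integers $\zeta_t=y_t+\zeta_{t-1}+\zeta_{t-2}$. Since $a=1+1/a$, induction gives $x_{t+1}=\zeta_t+\zeta_{t-1}/a$. Given $\zeta_{t-1}\in\{0,1\}$, the bounds on $x_{t+1}$ hold exactly when $\zeta_t\in\{0,1\}$. Feasible trajectories therefore correspond to binary vectors $\zeta$.

The indicators of the levels $1$, $-2$ and $-1$ are $\phi_t^+$, $\phi_t^-$ and $\phi_t^+-2\phi_t^--y_t$, all evaluated at $\zeta$. Also $y_t^2=2\phi_t-y_t$. So the feasible point with $w_t=y_t^2$ is an affine function $\Lambda(\zeta,\phi^+,\phi^-)$.

Choose $k$ as in Proposition 7, and let $\rho^\pm$ be the means in claim 3 of Proposition 2 for $\alpha=\emptyset$. Then $\Lambda(z^\emptyset+\hat v/2,\rho^+,\rho^-)\in\operatorname{conv}X_n$ for every $v\in\mathcal V_\emptyset$. Consider the objective

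$$
\sum_t(w_t+y_t)-\sum_i\sigma_i(\zeta_{5i-2}-\zeta_{5i-4}),\qquad
\zeta_t=\sum_{j=0}^{t-1}(-a)^{-j}x_{t+1-j}.
$$

It is admissible because $\sum_ja^{-j}<3$, and its minimum is $0$ by (4). For every real $v$, its value at $\Lambda(z^\emptyset+\hat v/2,\rho^+,\rho^-)$ is at most $4(M+1)-\sigma^\top v/2$. Applying Proposition 6 as in the proof of Proposition 7 gives a point of the formulation with value at most $-M\le-\delta n/\log2N$. ∎

Only four states of (11) are reachable. The network-flow formulation on these states has size $O(n)$ and zero gap.

## V. Conclusion

For plant (3), a gap of $\varepsilon$ per period in the original space costs size $2^{\Theta(1/\varepsilon)}$ with conic cuts and $(1/\varepsilon)^{\Theta(1/\varepsilon)}$ with linear cuts, within the size range of Table I. This happens even though the plant forgets its inputs after three periods. Auxiliary variables do not change the conic rate until there are of order $n/\log N$ of them, and that many suffice to remove the gap.

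These are worst-case results for specially chosen plants, and the constants in Proposition 7 are large. Apart from Proposition 3, they do not bound the effect of arbitrary cuts generated after the objective is known. We leave open the rate for stable scalar plants, and whether conic cuts remove the $\log\log N$ factor for every stable plant.

## Appendix

### A. Proof of Proposition 5

Let $d=d_x+d_y+d_z$. By stability, all trajectories satisfy $\|\chi_t\|_\infty\le L$ for a constant $L$. For an integer $k\le n$, partition $[n]$ into $\lceil n/k\rceil$ intervals $I$ of length at most $k$. For each $I$ and each vector $\hat c$ with entries in $\frac1k\mathbb Z\cap[-4,4]$, impose

$$
\sum_{t\in I}(w_t+\hat c_t^\top\chi_t)\ge\beta_I(\hat c),
$$

where $\beta_I(\hat c)$ is the minimum of the left side over $X_n$. Add the bounds $\|\chi_t\|_\infty\le L$. The size is at most $2dn+n(9k)^{dk}$.

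Round the coefficients of an admissible objective to this grid. Its value changes by at most $dLn/k$ at every point of the formulation. On the formulation, the rounded objective is at least $\sum_I\beta_I(\hat c)$.

For each $I$, take a trajectory attaining $\beta_I(\hat c)$, and concatenate the inputs that these trajectories use on their own intervals. The result is feasible because the plant is stable. After $i$ steps of an interval, its state differs from that of the interval's minimizer by $A^i$ times a vector of sup-norm at most $2L$. The stage cost is Lipschitz on the box, and $\sum_i\|A^i\|<\infty$. The concatenation therefore has rounded cost at most $\sum_I\beta_I(\hat c)+O(n/k)$, so the gap is $O(1/k)$.

Take $k=\lfloor\log N/(4d\log\log N)\rfloor$. For large $n$ we have $1\le k\le n$ and $(9k)^{dk}\le N^{1/4}$. Since $n\le\sqrt N$, the size is at most $N$. ∎

### B. Proof of Proposition 6

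Let $\epsilon_1,\dots,\epsilon_k$ be independent uniform signs. We use two published inequalities.

- **Matrix Rademacher bound** [11, Theorem 1.2]. If $C_1,\dots,C_k$ are symmetric matrices of order $r$ with $\|C_j\|\le1$, then $\Pr(\lambda_{\max}(\sum_j\epsilon_jC_j)\ge\tau)\le re^{-\tau^2/2k}$ for $\tau\ge0$.
- **Bounded differences** [13]. If a function $f$ of $\nu$ independent variables changes by at most one when one variable changes, then each of the events $f-\mathbb Ef\ge\tau$ and $\mathbb Ef-f\ge\tau$ has probability at most $e^{-2\tau^2/\nu}$ for $\tau\ge0$.

Suppose two sets $E,E'$ in such a product space are at Hamming distance at least $h$. Let $f$ be the distance to $E$, with mean $\bar f$. Then $\Pr(E)\le e^{-2\bar f^2/\nu}$ and $\Pr(E')\le e^{-2(h-\bar f)_+^2/\nu}$, so

$$
\Pr(E)\Pr(E')\le e^{-h^2/\nu}.\tag{12}
$$

Put $\Gamma=\sqrt{8k\log2N}$ and $\nu=Mk$.

*Step 1: Random sums stay feasible.* We claim that if $o\pm d_j\in\mathcal S$ for all $j\in[k]$, then

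$$
\Pr\Big(o+\frac1\Gamma\sum_j\epsilon_jd_j\in\mathcal S\Big)\ge\frac12.\tag{13}
$$

Consider an LMI of order $r$. Let $L_0$ be its value at $o$, and let $L_j$ be its linear part at $d_j$. Then $-L_0\preceq L_j\preceq L_0$, so $\ker L_0\subseteq\ker L_j$. On the range of $L_0$, the matrices $L_0^{-1/2}L_jL_0^{-1/2}$ have norm at most one. The LMI therefore fails with probability at most $re^{-\Gamma^2/2k}$.

Next consider a convex constraint on $r$ affine forms. Let $a_j\in\mathbb R^r$ be the image of $d_j$ under their linear parts. The set $\operatorname{conv}\{\pm a_j\}$ is the unit ball of a norm on its span, and the constraint holds if $\|\sum_j\epsilon_ja_j\|\le\Gamma$ in that norm. By the usual volume bound, the dual unit ball has a $\frac12$-net of at most $5^r$ functionals $f$, and $\|a\|\le2\max_ff(a)$. Since $|f(a_j)|\le1$, the scalar Rademacher bound shows that the constraint fails with probability at most $5^re^{-\Gamma^2/8k}$.

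The total failure probability is at most $Ne^{-\Gamma^2/8k}=1/2$, which proves (13).

*Step 2: Many vertices share a center.* Choose a lift $X(v)\in\mathcal S$ of each $v\in\mathcal V$. Define

$$
Y(v)=\frac{X(v)+X(-v)}2,\qquad d(v)=\frac{X(v)-X(-v)}4.
$$

The polytope $K=\operatorname{conv}\{Y(v):v\in\mathcal V\}$ lies in $\mathcal S\cap(\{0\}\times\mathbb R^m)$, so its dimension is at most $m$. For each $v$, the subset $\frac12(Y(v)+K)$ has at least a fraction $2^{-m}$ of the relative volume of $K$. Averaging over a uniform point of $K$, we find $o\in K$ for which

$$
W=\big\{v\in\mathcal V:\ o\in\tfrac12(Y(v)+K)\big\}
$$

has at least $2^{-m}|\mathcal V|$ elements. Note that $W=-W$.

For $v\in W$, write $o=\frac12(Y(v)+o')$ with $o'\in K$. Then

$$
o\pm d(v)=\tfrac12\big(X(\pm v)+o'\big)\in\mathcal S.
$$

For $\omega=(v^1,\dots,v^k)\in\mathcal V^k$, write $\Sigma\omega=\sum_jv^j$. Let $E$ be the set of $\omega$ for which $\Sigma\omega/(2\Gamma)$ lies in the projection of $\mathcal S$. The point $o$ projects to $0$, and $d(v)$ projects to $v/2$. Changing the signs of the $v^j$ preserves the uniform distribution on $W^k$. By (13), at least half of $W^k$ lies in $E$. Thus, for uniform $\omega\in\mathcal V^k$,

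$$
\Pr(E)\ge2^{-mk-1}.\tag{14}
$$

*Step 3: Almost every sign vector correlates with $E$.* Call $\sigma$ *bad* if $\sigma^\top\Sigma\omega<\nu/8$ for all $\omega\in E$. Let $\beta$ be the fraction of bad sign vectors. Let $E'$ be the set of $\omega$ with $\sigma^\top\Sigma\omega\ge\nu/4$ for some bad $\sigma$.

Each of the $\nu$ coordinates is nonzero in exactly one of $v^1,\dots,v^k$ with probability $(1-1/k)^{k-1}\ge1/e$. Hence $\mathbb E\|\Sigma\omega\|_1\ge\nu/e$. Since $\|\Sigma\omega\|_1\le\nu$,

$$
\Pr\big(\|\Sigma\omega\|_1\ge\nu/4\big)\ge\frac{1/e-1/4}{3/4}>\frac18.
$$

Take $\sigma$ to be the sign vector of $\Sigma\omega$, with fair coin tosses at the zero entries. The law of $\Sigma\omega$ is invariant under sign changes of its coordinates. So $\sigma$ is uniform and independent of $\|\Sigma\omega\|_1=\sigma^\top\Sigma\omega$. It follows that $\Pr(E')\ge\beta/8$.

View $\mathcal V^k$ as a product of $\nu$ copies of $\{\pm e_1,\dots,\pm e_k\}$. For any fixed sign vector $\sigma$, changing one factor changes $\sigma^\top\Sigma\omega$ by at most $2$. The Hamming distance between $E$ and $E'$ is therefore at least $\nu/16$. By (12), (14) and $mk\le\nu/400$,

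$$
\beta\le16\cdot2^{mk}e^{-\nu/256}\le16e^{-\nu/500}.
$$

If $\sigma$ is not bad, some $\omega\in E$ gives a point $v=\Sigma\omega/(2\Gamma)$ in the projection with

$$
\sigma^\top v\ge\frac\nu{16\Gamma}\ge\frac M{46}\sqrt{\frac k{\log2N}}.\qquad∎
$$
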